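# Who never makes up his mind? Ties and the arcsine law in single-update fictitious play

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-update fictitious play, one player per period adds a random observation to his private history, and everyone best-replies to his own history. We ask which players change action forever. We answer for finite populations with two actions and an ordinal potential, allowing arbitrary payoff ties. This covers coordination games and anti-coordination games on undirected networks with strictly increasing learning maps. With probability one, play is eventually confined to a single face of pure Nash equilibria. The players who are free on this face switch forever, and all others stop. Given the face, the action frequencies of the free players converge in law to independent arcsine variables. In a completely connected anti-coordination population with a majoritarian learning map and a tie, exactly one player wavers, and nobody else's belief converges. With uniform updating, the time at which his role last changes hands has a tail of exact order $t^{-1/4}$.

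## 1 Introduction

A learning process supports an equilibrium prediction if the players eventually know what to do. For fictitious play (Brown (1951), Robinson (1951)), this is usually checked by showing that beliefs approach the set of equilibria. Ellison (1997) and Fudenberg and Takahashi (2011) consider populations in which each player learns only from his own encounters. The source paper of this work, cited below as SU, lets a single player update in each period. It reports that beliefs converge to a convention in coordination games, and to a fixed division of roles in anti-coordination games. It leaves open what happens when players observe only part of the population or use more general learning maps.

Our question comes from the fashion game of SU. Three players each want to wear the less common of two colors. If two of them have settled on different colors, the third sees each color with equal probability. The balance of his evidence is then a centered random walk, so he changes color infinitely often. His changes in turn alter the evidence of the other two. Do they start to waver as well? In a general population, who wavers forever, and what do the others come to believe?

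We answer these questions for every two-action model with an ordinal potential. Play is absorbed in a *quasi-strict face*. On such a face, some players are indifferent throughout. Each remaining player weakly prefers his action throughout, and strictly prefers it somewhere. Every such face occurs for suitable initial histories (Proposition 1). The frequencies of the indifferent players obey the arcsine law of Lévy (1939), and beliefs wander over the whole convex hull of the corresponding observation probabilities (Proposition 2).

On an undirected network with strictly increasing learning maps, it follows that two neighbors never both waver forever, and that beliefs converge exactly when nobody does. It also follows that Proposition 4 of SU, which asserts convergence in anti-coordination games, needs a no-tie hypothesis. For the tied case of that proposition, we find the exact order of the tail of the time needed to assign the roles (Proposition 3). Ties are exceptional among real payoff matrices, but they are built into standard examples. They occur whenever $\mu=1/2$ and a player samples uniformly from an even number of others.

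The closest earlier results either locate a limit set or exclude degenerate games. Monderer and Shapley (1996a) prove that fictitious play approaches the equilibrium set in games with identical interests. Convergence to pure equilibria is proved by Berger (2007) for nondegenerate two-player ordinal potential games, and by Swenson, Murray and Kar (2018) for best-response dynamics in regular potential games, from almost every initial condition. Swenson and Poor (2019) treat smooth fictitious play in almost all two-action potential games. We borrow from Monderer and Sela (1997) and Berger (2007) the idea that switches follow improvement paths. Without ties, our first result is a noisy version of that argument. The new work concerns ties, where infinitely many switches leave the potential unchanged.

Three other papers are related. For stochastic regularized learning, Cauvin, Legacci and Mertikopoulos (2025) show that the stochastically asymptotically stable faces are those closed under better replies. Our absorbing faces need not be closed in this sense. Kets and Voorneveld (2007) show that the minority-game equilibria with at most one mixer form a connected set, which is asymptotically stable under the replicator dynamic. Our process selects one edge of that set and keeps moving along it. Moon (2026) shows that deterministic fictitious play fails to converge to a point in certain zero-sum games with a continuum of equilibria.

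Section 2 sets up the model and Section 3 states the general results. Sections 4 and 5 apply them to networks and to the population of SU. Section 6 concludes, and the Appendix contains the longer proofs.

## 2 The model

There are $N$ players and two actions, $A=1$ and $B=0$. The history of player $i$ contains $w_i\ge1$ observations, of which $w_{i,1}$ are $A$. His belief is $x_i=w_{i,1}/w_i$.

**Strategies and beliefs:** Player $i$ has a threshold $\mu_i\in(0,1)$ and a sign $\varepsilon_i$. The sign is $+1$ in a coordination game and $-1$ in an anti-coordination game. He plays $A$ exactly when his *score*
$$z_i=\varepsilon_i\,(w_{i,1}-\mu_iw_i)$$
is nonnegative. We call $|z_i|$ his *depth*.

Let $s^t\in\{0,1\}^N$ be the profile in period $t$. One player updates, and it is player $i$ with probability $p_i>0$. He records $A$ with probability $m_i(s^t)$ and $B$ otherwise. The function $m_i$ does not depend on $s_i$. The vector $M=(m_1,\dots,m_N)$ is the *learning map*. The scores form a Markov chain with jumps smaller than one.

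**Equilibria:** Put
$$b_i(s)=\varepsilon_i\,(m_i(s)-\mu_i).$$
Up to a positive factor, this is the payoff advantage of $A$ against the distribution that $i$ samples. Equilibria always refer to the game with these payoff differences. Player $i$ is *dissatisfied*, *indifferent* or *content* at $s$ according as his gain from switching, $(1-2s_i)b_i(s)$, is positive, zero or negative. We write $s^{(i)}$ for $s$ with the action of $i$ reversed.

**Definition.** A function $\Phi$ is an *ordinal potential* (Monderer and Shapley (1996b)) if $\Phi(A,s_{-i})-\Phi(B,s_{-i})$ has the same sign as $b_i(s)$, zero included, for all $i$ and $s$.

A *face* $F$ is obtained by fixing the actions of some players and leaving the others free. Its elements are its *vertices*.

**Definition.** A face is *flat* if every free player is indifferent at every vertex. A fixed player of a flat face is

- *neutral* if he is indifferent at every vertex;
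- *restless* if he is dissatisfied at some vertex;
- *committed* otherwise, that is, if he is never dissatisfied and is content at some vertex.

A flat face is *quasi-strict* if all its fixed players are committed.

All vertices of a quasi-strict face are Nash equilibria. A quasi-strict face with no free player is a strict equilibrium. When an ordinal potential exists, a face is flat exactly when $\Phi$ is constant on it. Hence freeing one neutral player of a flat face gives another flat face.

## 3 Potential games and the players who waver

**Proposition 1.** *Assume that there is an ordinal potential. From any initial histories, with probability one, the set of profiles played infinitely often is a quasi-strict face. Conversely, for each quasi-strict face, there are initial histories from which it is this set with probability arbitrarily close to one.*

*Proof.* See Appendix 7.2. ∎

We call this set the *limit face*, and its free players the *waverers*. The waverers switch infinitely often, and everybody else switches finitely often.

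A committed player may be indifferent at some vertices, and the waverers stay at those vertices for long stretches. He is nevertheless protected, because the time spent at a vertex where he is content eventually outgrows the noise in his history. The harder part is to show that play cannot migrate forever among different faces. The depths of different players can have very different orders of magnitude, so the proof works on several scales.

Let $\nu^t$ be the empirical distribution of $s^0,\dots,s^{t-1}$. For a face $F$ with free set $I$, take independent standard Brownian motions $(\beta_i)_{i\in I}$. Let $\nu_F(s)$ be the amount of time in $[0,1]$ during which $\mathbf 1[\beta_i\ge0]=s_i$ for all $i\in I$.

**Proposition 2.** *Assume that there is an ordinal potential. Condition on the limit face being $F$, an event assumed to have positive probability.*

1. *In law, $\nu^t\to\nu_F$ and $x^t\to\sum_{s\in F}\nu_F(s)M(s)$. In particular, the frequencies with which the waverers have played $A$ converge jointly in law to independent variables $Y_i$ with density $1/(\pi\sqrt{y(1-y)})$ on $(0,1)$.*
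2. *With probability one, the set of limit points of $x^t$ is the convex hull of $M(F)$.*

*Proof.* See Appendix 7.3. ∎

The limit law puts its greatest density near $0$ and $1$. Long histories therefore do not make a waverer look like a player who mixes at a steady rate.

## 4 Learning on a network

Take weights $a_{ij}=a_{ji}\ge0$, with $a_{ii}=0$ and $a_i=\sum_ja_{ij}>0$. Suppose that all players have the same sign $\varepsilon$, and that
$$m_i(s)=f_i\Big(\sum_ja_{ij}s_j/a_i\Big),$$
where $f_i$ is an increasing bijection of $[0,1]$. The *uniform* learning map has $f_i(y)=y$.

**Corollary 1.** *In this network model, the following hold with probability one. No two waverers are neighbors. Beliefs converge if and only if there is no waverer, in which case play stops at a strict equilibrium.*

*Proof.* The function
$$\Phi(s)=\varepsilon\Big(\sum_{i<j}a_{ij}s_is_j-\sum_ia_if_i^{-1}(\mu_i)s_i\Big)$$
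is an ordinal potential. If $i$ is a waverer and $j$ is his neighbor, then $m_j$ is not constant on the limit face. So $j$ is not a waverer, and by Proposition 2 his belief does not converge. If there is no waverer, Proposition 2 gives convergence. ∎

As an illustration, consider drivers on a ring with equal weights. They play a coordination game with $\mu=1/2$ and use the uniform map. A waverer must have two fixed neighbors who disagree. A committed player must have at least one fixed neighbor, and must agree with all his fixed neighbors.

The quasi-strict faces are therefore the two conventions and the following patterns. The ring is divided into alternating blocks of $A$ players and $B$ players, each of length at least two, with one waverer between consecutive blocks. Such patterns exist when $N\ge6$. On the ring, beliefs converge exactly when a convention is reached. The equilibrium $AAABBB$, for example, is never a final outcome.

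## 5 Learning to play the field with a tie

We now return to the population of SU. Here $p_i=1/N$, and $\mu$ and $\varepsilon$ are common to all players. The learning map is *majoritarian*: $m_i=f(n_{-i})$, where $n_{-i}$ is the number of other $A$ players and $f$ increases strictly from $f(0)=0$ to $f(N-1)=1$. After interpolating $f$, this is the model of Section 4 on the complete graph.

**Corollary 2.** *Consider an anti-coordination game in this population, with $\mu=f(k)$ for an integer $1\le k\le N-2$. With probability one, exactly one player wavers, $k$ players eventually always play $A$, and the others eventually always play $B$. The waverer's belief converges to $\mu$, and no other belief converges. Given the limit face, the beliefs of the $A$ players and the $B$ players converge jointly in law to*
$$f(k-1)+\big(f(k)-f(k-1)\big)Y\qquad\text{and}\qquad f(k)+\big(f(k+1)-f(k)\big)Y,$$
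*respectively, with a single arcsine variable $Y$.*

*Proof.* By Corollary 1 there is at most one waverer. The two unanimous profiles are not equilibria. A strict equilibrium with $n$ players using $A$ would need $f(n-1)<\mu<f(n)$, which is impossible. So there is exactly one waverer, and his indifference requires $k$ fixed $A$ players. Now apply Proposition 2. ∎

Thus Proposition 4 of SU fails whenever $\mu$ is a value of $f$. With the uniform map and $\mu=1/2$, this happens for every odd $N\ge3$. In the three-player fashion game, the two settled players have beliefs distributed in the limit as $Y/2$ and $(1+Y)/2$.

How long does it take to decide who wavers? Call a switch a *handover* if the preceding switch was made by a different player. Let $\rho$ be the period of the last handover, with $\rho=0$ if there is none.

**Proposition 3.** *Under the assumptions of Corollary 2, there are constants $0<c<C$, depending on $N$, $f$, $k$ and the initial histories, such that*
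$$c\,t^{-1/4}\le P[\rho>t]\le C\,t^{-1/4}\qquad\text{for all }t\ge1.$$

*Proof.* See Appendix 7.4. ∎

The exponent has a simple interpretation. For a committed player to be dislodged around time $t$, the waverer should have spent only about $\sqrt t$ periods on the side that reassures him. This has probability of order $(\sqrt t/t)^{1/2}$. The roles are therefore assigned in finite time, but the expected time is infinite.

## 6 Conclusion

With two actions and an ordinal potential, ties do not prevent single-update learners from eventually playing only pure equilibria. They can prevent the learners from settling on one equilibrium, and they can prevent beliefs from converging. The possible outcomes are exactly the quasi-strict faces.

The potential assumption cannot simply be dropped. Add to the three-player fashion game an unobserved onlooker who samples only player 1 and wants to match him, with threshold $1/2$. If player 1 becomes the waverer, the onlooker's belief has limit points $0$ and $1$. He then switches forever, although he is indifferent at no profile.

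We have not treated games with more than two actions, or the tail of the absorption time on a general network.

## 7 Appendix

### 7.1 Details of the dynamics

Let $\iota_t$ be the updating player, and let the $U_t$ be independent uniform variables on $[0,1]$. The updating player records $A$ if $U_t\le m_{\iota_t}(s^t)$. Define $W$ and $K$ by
$$W_i^t=\varepsilon_i\sum_{u<t}\mathbf 1[\iota_u=i]\big(\mathbf 1[U_u\le\mu_i]-\mu_i\big),\qquad z_i^t=z_i^0+W_i^t+K_i^t.$$
We use three facts.

**(F1)** Each increment of $K_i$ is zero or has the sign of $b_i(s^t)$. Hence an indifferent player's score follows $W_i$, and $K_i$ never moves a content player toward a switch.

**(F2)** The process $z_i^t-z_i^0-p_i\sum_{u<t}b_i(s^u)$ is a martingale with bounded increments. By Azuma's inequality, for fixed $C$, its maximum modulus over $t\le CT$ is $o(T)$ in probability, uniformly in $z^0$.

**(F3)** $W$ is a centered random walk with a diagonal, nonsingular covariance matrix. Let $\psi:[0,C]\to\mathbb R^N$ be continuous with $\psi(0)=0$, and let $\eta>0$. We say that *$W$ follows $\psi$ within $\eta$* if
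$$\max_{t\le CT}\big\|W^t/\sqrt T-\psi(t/T)\big\|_\infty<\eta.$$
By Donsker's theorem and the full support of Wiener measure, this event has probability bounded away from zero as $T\to\infty$.

Donsker's theorem also holds conditionally on any fixed event of positive probability. This is mixing in the sense of Rényi (1958). It is immediate for events determined by finitely many periods, and these approximate all events.

Below we consider sequences of initial states, together with scales $T\to\infty$. The symbols $O$, $o$, $\Omega$ and $\Theta$ refer to such sequences, and we suppress their index.

**Lemma 1.** *Let $F$ be flat. Suppose that the initial profile is in $F$, free players have depth $O(\sqrt T)$, and committed players have depth $\Omega(T)$. Then the probability that play first leaves $F$ through a switch of a committed player tends to zero.*

*Proof.* Let $I$ be the free set and fix signs $e\in\{\pm1\}^I$. We claim that, almost surely, for all large $t$ there is an integer $u\in[t^{0.9},t/2]$ such that
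$$e_iW_i^v\ge\sqrt u\qquad\text{for all }i\in I,\ u\le v\le2u.\tag{1}$$

Put $r_l=\lfloor2^l/l^2\rfloor$. Let $G_l$ be the event that $e_i(W_i^v-W_i^{r_l})\ge2\cdot2^{l/2}$ for all $i\in I$ and $2^l\le v\le2^{l+1}$. By (F3), $P[G_l]$ is bounded away from zero for large $l$. Among the indices $l\in[0.95n,n-1]$, we can choose $\Omega(n/\log n)$ whose intervals $(r_l,2^{l+1}]$ are disjoint. The corresponding events are independent. By Borel–Cantelli, one of them occurs for every large $n$. The law of the iterated logarithm gives $W^{r_l}=o(2^{l/2})$. This proves (1) for $2^n\le t<2^{n+1}$, with $u=2^l$.

Let $\zeta$ be the exit time from $F$, and let $j$ be a committed player who is content at $s\in F$. Up to time $\zeta$, the free scores follow $W$. For $t\ge T^{3/2}$, the quantity $\sqrt u$ in (1) exceeds their initial depths once $T$ is large. So, with probability tending to one, for every $t\in[T^{3/2},\zeta]$ the profile has been $s$ in at least $t^{0.9}$ earlier periods.

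By Azuma's inequality, with probability tending to one, the martingale in (F2) has modulus at most $T^{0.9}$ for all $t\le T^{3/2}$, and at most $t^{0.6}$ for all later $t$. The drift of $j$ never points toward a switch before $\zeta$. Up to time $\zeta$, his score therefore stays on its initial side, by a margin of $\Omega(T)-T^{0.9}$ in the first range and $\Omega(t^{0.9})-t^{0.6}$ in the second. ∎

### 7.2 Proof of Proposition 1

Let $\mathcal S$ be the event that play eventually stays in some quasi-strict face. We prove that $P[\mathcal S]=1$. Appendix 7.3 shows that, if play eventually stays in a flat face, it visits every vertex of that face infinitely often. Together these give the first assertion. The converse then follows from Lemma 1, by giving the free players bounded depths and the committed players large depths.

**I - Exceptional sequences.** Suppose that $P[\mathcal S]<1$. Since $\Phi$ takes finitely many values, there are $\bar\Phi$ and $t_0$ such that, with positive probability, three things happen: $\mathcal S$ fails, $\Phi(s^t)\le\bar\Phi$ for all $t\ge t_0$, and equality holds infinitely often. Define
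$$h(z)=P_z\big[\mathcal S\text{ fails and }\Phi(s^t)\le\bar\Phi\text{ for all }t\ge0\big].$$
By Lévy's zero–one law, $h(z^t)\to1$ almost surely on the event just described. So there is a deterministic sequence of states, all with potential $\bar\Phi$, along which $h\to1$. We call any such sequence *exceptional*.

We pass to subsequences freely. In particular, we may assume that the profile is constant along the sequence and that the ratios we compare converge in $[0,\infty]$.

From an exceptional sequence, the probabilities of $\mathcal S$ and of ever exceeding $\bar\Phi$ both tend to zero. Moreover, let $\tau$ be a stopping time, and let $G\subset\{\tau<\infty\}$ be an event determined by time $\tau$. The strong Markov property gives
$$1-h(z)\ge E_z\big[(1-h(z^\tau))\mathbf 1_G\big].$$
This yields the following principle.

**(R)** *Start from an exceptional sequence. Suppose that $(1-h(z))/P_z[G]\to0$ and that the potential at time $\tau$ is $\bar\Phi$ on $G$. Then a new exceptional sequence can be chosen among the values taken by $z^\tau$ on $G$.*

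In particular, (R) applies when $P_z[G]$ is bounded away from zero.

Let $F$ be a flat face with potential $\bar\Phi$. A sequence of states with profile in $F$ is *$(F,T)$-spread* if

- free players have depth $O(\sqrt T)$;
- all fixed players have depth $\Omega(\sqrt T)$;
- restless players have depth $\Omega(T)$.

It is *$(F,T)$-prepared* if, in addition, committed players have depth $\Omega(T)$.

**II - Three lemmas.**

**Lemma 2.** *Some exceptional sequence is prepared for a face consisting of one vertex.*

*Proof.* Take an exceptional sequence with profile $s$. Every dissatisfied player has depth tending to infinity. Otherwise, along a subsequence, a bounded run of his own updates would make him switch with probability bounded away from zero. That would raise the potential above $\bar\Phi$.

Every other player has a positive probability of recording an observation that increases his depth. Hence, for each $L$, there is an event of probability $\pi_L>0$ on which each of these players makes $L$ such updates before anything else happens. Let $L\to\infty$ so slowly that $(1-h(z))/\pi_L\to0$. By (R), we obtain an exceptional sequence in which all depths tend to infinity. Take $F=\{s\}$ and let $T$ be the smallest depth. ∎

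**Lemma 3.** *Suppose that an exceptional sequence is $(F,T)$-spread, and let $s\in F$. Then there is an exceptional $(F,T)$-prepared sequence with profile $s$ in which free players have depth $\Theta(\sqrt T)$, and neutral and restless players have depths of the same order as before.*

*The depth assumption on the committed players may be replaced by the conclusion of Lemma 1.*

*Proof.* Choose $\eta>0$ so that restless players have depth at least $2\eta T$, and the other fixed players have depth at least $2\eta\sqrt T$. Let $a=\lim z_I/\sqrt T$, where $I$ is the free set. Choose a path $\psi$ on $[0,\eta]$ whose fixed coordinates vanish. Choose it so that $a+\psi_I$ visits the interior of every orthant of $\mathbb R^I$ and ends in the interior of the orthant of $s$. Consider the event that $W$ follows $\psi$ within a sufficiently small $\eta'<\eta$.

On this event, no fixed player can cause an exit from $F$ during the first $\lfloor\eta T\rfloor$ periods:

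- a restless player's score moves by less than $\eta T$;
- a neutral player's score moves by less than $\eta\sqrt T$;
- by (F1), a committed player loses less than $\eta\sqrt T$ of his depth.

Under the alternative hypothesis, we omit the depth bound and the last item for committed players. Instead we discard the event, of probability $o(1)$, that one of them causes the exit.

The free scores follow $W$. Thus each vertex is played in $\Omega(T)$ periods, the final profile is $s$, and the final free depths are $\Theta(\sqrt T)$. By (F2), outside an event of probability $o(1)$, all committed players end at depth $\Omega(T)$. The depths of neutral and restless players have changed by factors between $1/2$ and $3/2$. Now apply (F3) and (R). ∎

**Lemma 4.** *No exceptional $(F,T)$-spread sequence has a restless player at depth $O(T)$.*

*Proof.* Suppose that $j$ is such a player and is dissatisfied at $s\in F$. By Lemma 3, we may assume that the profile is $s$, that all depths are at least $2\eta\sqrt T$, and that $|z_j|\le CT$. Choose $C'$ with $p_j|b_j(s)|C'>2C$.

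With probability bounded away from zero, $W$ follows the zero path within $\eta$ for $C'T$ periods. By (F1), no indifferent or content player can then be the first to switch during that time. By (F2), the probability that nobody switches during that time tends to zero, since the drift would carry $z_j$ across zero.

Hence, with probability bounded away from zero, the first switch is made by a dissatisfied player. This raises the potential above $\bar\Phi$, a contradiction. ∎

**III - A maximal face.** By Lemma 2, we can choose an exceptional $(F,T)$-prepared sequence for which $F$ has as many free players as possible. If all fixed players were committed, $F$ would be quasi-strict, and Lemma 1 would give $P_z[\mathcal S]\to1$. So some fixed player is neutral or restless. Put
$$T'=\min\Big(\{z_j^2:j\text{ neutral}\}\cup\{|z_j|:j\text{ restless}\}\Big).$$

Then $T'=\Omega(T)$. The free, neutral and restless players satisfy the requirements for being $(F,T')$-spread. The committed players satisfy the conclusion of Lemma 1, applied at scale $T$. The second form of Lemma 3 therefore gives an exceptional $(F,T')$-prepared sequence. We rename $T'$ as $T$.

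By the choice of $T'$, either a restless player now has depth $O(T)$, or a neutral player $i$ has depth $\Theta(\sqrt T)$. Lemma 4 excludes the first case. Let $F'$ be the flat face obtained by freeing $i$.

If all restless players of $F'$ have depth $\Omega(T)$, the sequence is $(F',T)$-spread. Lemma 3 then produces a prepared sequence for $F'$, contrary to maximality. So, along a subsequence, some restless player $\ell$ of $F'$ has depth $o(T)$.

Since the sequence is $(F,T)$-prepared, $\ell$ must be neutral for $F$. He is therefore dissatisfied at $s^{(i)}$ for some $s\in F$. By Lemma 3, we may assume the following for some $\eta>0$:

- the profile is $s$ and all depths are at least $2\eta\sqrt T$;
- the players dissatisfied at $s$ have depth at least $2\eta T$;
- $|z_i|=O(\sqrt T)$ and $|z_\ell|=o(T)$.

Choose a path $\psi$ on $[0,\eta]$ whose only nonzero coordinate is $i$, and which carries the rescaled score of $i$ strictly across zero. If $W$ follows $\psi$ closely enough, the first switch is made by $i$, within $\eta T$ periods. At that moment $i$ has depth less than one, and every other player has depth at least $\eta\sqrt T$. Player $\ell$, who has been indifferent, still has depth $o(T)$. The potential is still $\bar\Phi$. By (R), there is an exceptional sequence with these properties.

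The edge $E=\{s,s^{(i)}\}$ is flat, and $\ell$ is restless for it. Let $T''$ be the smallest depth of a restless player of $E$. Then $T''\to\infty$ and $T''=o(T)$. The new sequence is therefore $(E,T'')$-spread, and it has a restless player at depth $T''$. This contradicts Lemma 4, so $P[\mathcal S]=1$. ∎

### 7.3 Proof of Proposition 2

The strong law for martingales gives $w_j^t=p_jt+o(t)$ and $w_{j,1}^t=p_j\sum_{u<t}m_j(s^u)+o(t)$. Hence, almost surely,
$$x^t-\sum_s\nu^t(s)M(s)\to0.\tag{2}$$

Suppose that play eventually stays in a flat face $F$ with free set $I$. Then $z_I^t-W_I^t$ is eventually constant.

The distribution of the time that a path spends in the orthants is a continuous function of the path at every path whose coordinates vanish only on a null set of times. It is unchanged when coordinates are multiplied by positive constants. The conditional form of Donsker's theorem in (F3) therefore gives $\nu^t\to\nu_F$ in law. Part 1 follows from (2), Lévy's arcsine law, and the independence of the Brownian coordinates.

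For part 2, fix $a\in\mathbb R^I$ and an open ball $\mathcal O$ in the simplex of distributions on $F$. There is a continuous path from the origin whose coordinates vanish finitely often and whose occupation distribution lies in $\mathcal O$. By (F3), the occupation distribution of $a+W_I$ up to time $t$ lies in $\mathcal O$ with probability bounded away from zero for large $t$.

So, with positive probability, these distributions have a limit point in the closure of $\mathcal O$. This event is invariant under finite permutations of the increments. By the Hewitt–Savage law, it has probability one. Taking a countable base of balls shows that, almost surely, every distribution on $F$ is a limit point.

Apply this, for each integer $n$, to $a=z_I^n$ and the increments of $W_I$ after time $n$. On the event that play eventually stays in $F$, the limit points of $\nu^t$ are then exactly the distributions on $F$. In particular, every vertex is visited infinitely often. Part 2 follows from (2). ∎

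### 7.4 Proof of Proposition 3

Give the players independent Poisson clocks of rate one. The number of periods elapsed by time $t$ is Poisson with mean $Nt$, so it suffices to prove the bounds in continuous time. The processes $W_i$ are now independent. Constants $c,C,p>0$ may change from line to line, and $t$ is large.

We use the gambler's-ruin estimate (Lawler and Limic (2010), Section 5.1). For $X=\pm W_i$ and $1\le a\le\sqrt t$,
$$\frac{ca}{\sqrt t}\le P\big[X^v<a\text{ for all }v\le t\big]\le\frac{Ca}{\sqrt t}.\tag{3}$$
The upper bound also holds trivially for $a>\sqrt t$.

We also need a bound for repeated trials. Suppose that, given the past, each trial is the last with probability at least $p$, and its duration exceeds $t$ with probability at most $(a/t)^\alpha$. If the total duration exceeds $t$, then for some $m$ the $m$th trial lasts longer than $t/(2m^2)$. Thus
$$P[\text{total duration}>t]\le\sum_{m\ge1}(1-p)^{m-1}(2am^2/t)^\alpha\le C(a/t)^\alpha.\tag{4}$$

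The *level* of a profile is its number of $A$ players. A *crossing* is a switch between levels $k$ and $k+1$. The two profiles of a crossing form a quasi-strict edge. Just after the crossing, its free player $i$ has depth less than one. We call such a state an *edge state*. Starting from it, let $\zeta$ be the first time that a player other than $i$ switches.

**I - Leaving an edge.** We show that, uniformly over edge states,
$$P[\zeta=\infty]\ge p,\qquad P[t<\zeta<\infty]\le Ct^{-1/4}.\tag{5}$$

With probability bounded away from zero, all fixed players gain a prescribed large depth before any switch and before $i$ updates. Lemma 1 then gives the first bound.

For the second, let $\Gamma(u)$ be the time spent up to $u$ by $z_i^0+W_i$ on a given side of zero. For $r\ge1$,
$$P[\Gamma(u)\le r]\le C\sqrt{r/u}.\tag{6}$$
To see this, let a trial consist of waiting until the walk has depth at least $\sqrt r$ on that side, and then trying to remain on that side for time $2r$. A failed trial ends when the walk leaves the side, at distance less than one from zero. By (3), each trial succeeds with probability at least $p$, and its duration exceeds $u$ with probability at most $C\sqrt{r/u}$. So (4) gives (6).

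Now freeze the actions of the fixed players, while continuing to update their scores. This auxiliary process agrees with the true one up to $\zeta$. The score of a fixed player $j$, oriented toward his own action, equals
$$|z_j^0|+\delta_j\Gamma_j(v)+R_j^v.$$
Here $\delta_j>0$, and $\Gamma_j$ is the time that $i$ has spent on the side where $j$ is content. Conditionally on $W_i$, the process $R_j$ is a martingale with variance at most $v$.

If $j$ causes the exit during $(u,2u]$, then $\max_{v\le2u}|R_j^v|\ge\delta_j\Gamma_j(u)$. By Doob's inequality and (6), this has probability at most
$$E\min\Big(1,\frac{Cu}{\Gamma_j(u)^2}\Big)\le C\sum_{l\ge0}4^{-l}\,P\big[\Gamma_j(u)\le2^{l+1}\sqrt u\big]\le Cu^{-1/4}.$$
Summing over $j$ and over $u=t,2t,4t,\dots$ proves (5).

**II - Returning to a crossing.** Suppose that the level is at most $k$, and that some $k+1$ players have scores at least $-D$, where $D\ge1$. Let $\tau$ be the time of the next crossing. We show that there are constants $\theta,\gamma>0$ such that
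$$P\big[\text{the level is below }k\text{ at some time in }[t,\tau)\big]\le ke^{\theta D-\gamma t},\tag{7}$$
$$P[\tau>t]\le C(D+\log t)/\sqrt t.\tag{8}$$

Before $\tau$, each of the $k$ players with the highest scores has $n_{-j}\le k-1$. His drift is therefore at least $\mu-f(k-1)>0$. Put
$$V=\min_{|J|=k}\ \sum_{j\in J}e^{-\theta z_j}.$$
The minimum is attained by those $k$ players. Bound $V$ after a jump by the sum over the same set. For small $\theta$, this shows that the generator applied to $V$ is at most $-\gamma V$, for some $\gamma>0$. Hence $e^{\gamma t}V$, stopped at $\tau$, is a supermartingale. Initially $V\le ke^{\theta D}$, whereas $V\ge1$ at every level below $k$. The maximal inequality gives (7).

For (8), set $t_1=(\theta D+\log t)/\gamma$. We may assume $t_1\le t/2$, since otherwise the bound is trivial. By (7), outside an event of probability $k/t$, the level equals $k$ throughout $[t_1,\tau)$.

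If $\tau>t_1$, one of the $k+1$ designated players uses $B$ at time $t_1$. His depth is at most $D$ plus the total number of updates so far, a quantity with mean $D+Nt_1$. While the level remains $k$, he is indifferent and does not switch. The upper bound in (3) now gives (8).

The symmetric statements hold at levels at least $k+1$. There we assume that $N-k$ players have scores at most $D$, and we use the $N-k-1$ lowest scores in place of the $k$ highest.

**III - The upper bound.** By (8), the time of the first crossing has tail $O(t^{-1/2}\log t)$. Start a trial at that crossing. If $\zeta=\infty$, this trial is the last and we assign it duration zero. Otherwise it ends, and the next trial begins, at the first crossing at or after $\zeta$.

No handover occurs after the start of the last trial. By (4) and (5), it is enough to show that a trial lasts longer than $t$ with probability at most $Ct^{-1/4}$, uniformly over edge states. By (5), we need only consider $\zeta\le t/2$.

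If the switch at $\zeta$ is a crossing, the trial ends at $\zeta$. Otherwise the switch leads to level $k-1$ or $k+2$. By symmetry, consider $k-1$.

The most recent crossing then led to level $k$, and just after it $k+1$ players had scores at least $-1$. The expected number of crossings in $[0,t]$ is at most $1+Nt$. Apply (7) with $D=1$ after each crossing that leads to level $k$, and take a union bound. Outside an event of probability $O(1/t)$, the most recent crossing occurred within time $C\log t$ before $\zeta$.

By Poisson tail bounds, outside another event of probability $O(1/t)$, every subinterval of $[0,t]$ of that length contains $O(\log t)$ updates. The state at time $\zeta$ then satisfies the hypothesis of (8) with $D=O(\log t)$. By the strong Markov property, the trial continues for a further time $t/2$ with probability $O(t^{-1/2}\log t)$. This proves the upper bound.

**IV - The lower bound.** The first crossing occurs almost surely, and only countably many states are reachable. So we can fix an edge state that is reached at the first crossing with positive probability. The switch at $\zeta$ is a handover. It therefore suffices to prove $P[t<\zeta<\infty]\ge ct^{-1/4}$ from this state.

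Put $r=\sqrt t$. Apply Donsker's theorem conditionally on $\{\zeta=\infty\}$, which has positive probability by (5). With probability bounded away from zero, we have $\zeta>r$, $z_i^r\ge\sqrt r$, and player $i$ has spent at least $r/3$ on each side. By (F2), we may also require that all fixed players have depths in $[c_1r,C_1r]$ at time $r$, for constants $c_1,C_1>0$.

Now consider the increments of $W$ after time $r$. By (3), those of $W_i$ stay above $-\sqrt r$ for a further time $2t$ with probability at least $c\sqrt r/\sqrt t=ct^{-1/4}$.

Choose a fixed $A$ player $j$, which is possible since $k\ge1$. Independently of $W_i$, and with probability bounded away from zero, both of the following happen:

- the increments of all the other walks stay within $c_1\sqrt t/2$ of zero for time $t$;
- the increment of $W_j$ at time $2t$ is less than $-C_1\sqrt t$.

On the intersection of these events, (F1) shows that nobody switches during $(r,r+t]$. If no fixed player switched by time $r+2t$, the level would remain $k+1$ throughout $[r,r+2t]$. Player $j$ would be indifferent during that time, so his score would follow $W_j$ and become negative. This is a contradiction. Hence $r+t<\zeta\le r+2t$ with probability at least $ct^{-1/4}$. ∎

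## References

SU. The source manuscript on fictitious play beliefs with a single updating player per period. We refer to its Sections 2, 3.2 and 7, and to its Proposition 4.

Berger U (2007) Brown's original fictitious play. *Journal of Economic Theory* 135:572–578.

Brown GW (1951) Iterative solution of games by fictitious play. In: *Activity Analysis of Production and Allocation*. Wiley.

Cauvin PL, Legacci D, Mertikopoulos P (2025) The impact of uncertainty on regularized learning in games. arXiv:2506.13286.

Ellison G (1997) Learning from personal experience: one rational guy and the justification of myopia. *Games and Economic Behavior* 19:180–210.

Fudenberg D, Takahashi S (2011) Heterogeneous beliefs and local information in stochastic fictitious play. *Games and Economic Behavior* 71:100–120.

Kets W, Voorneveld M (2007) Congestion, equilibrium and learning: the minority game. arXiv:0708.3542.

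Lawler GF, Limic V (2010) *Random Walk: A Modern Introduction*. Cambridge University Press.

Lévy P (1939) Sur certains processus stochastiques homogènes. *Compositio Mathematica* 7:283–339.

Monderer D, Sela A (1997) Fictitious play and no-cycling conditions. Working paper.

Monderer D, Shapley LS (1996a) Fictitious play property for games with identical interests. *Journal of Economic Theory* 68:258–265.

Monderer D, Shapley LS (1996b) Potential games. *Games and Economic Behavior* 14:124–143.

Moon J (2026) Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544.

Rényi A (1958) On mixing sequences of sets. *Acta Mathematica Academiae Scientiarum Hungaricae* 9:215–228.

Robinson J (1951) An iterative method of solving a game. *Annals of Mathematics* 54:296–301.

Swenson B, Murray R, Kar S (2018) On best-response dynamics in potential games. *SIAM Journal on Control and Optimization* 56. arXiv:1707.06465.

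Swenson B, Poor HV (2019) Smooth fictitious play in $N\times2$ potential games. arXiv:1912.00251.
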